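\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\title{\bf On the Exact Computational Threshold of\\ Gradient MCMC for Bounded Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient-based samplers handle bounded parameters by reflecting or transforming unconstrained iterates.
This paper determines when any such method can be efficient in high dimension.
Consider $d$ variables with a common compactly supported prior $\nu$, which is otherwise arbitrary, and a negative log-likelihood $V$ whose Hessian lies between $aI$ and $bI$.
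We define a number $\lambda_\nu(b)$ from a single variable and prove that polynomially many first-order queries suffice to sample the posterior if and only if $a+\lambda_\nu(b)\ge0$.
Otherwise every algorithm needs $e^{\Omega(d)}$ queries, and sampling from explicitly given instances is NP-hard.
For beta priors, stochastic gradient Langevin dynamics with a sigmoid change of variable runs in polynomial time on the whole tractable side, including the critical point.
Under the bound $\|\nabla^2V\|\le\beta$, the threshold is $\beta=1.708\ldots$ for the uniform prior on $[-1,1]$, $(3/2+o(1))\alpha$ for the symmetric beta prior with small shape $\alpha$, and zero for binary variables.
\end{abstract}

\section{Introduction}\label{sec:intro}
Bayesian models often have many parameters confined to a bounded set, such as probabilities, mixture weights or relaxed binary weights.
We ask when gradients of the likelihood are enough to sample such parameters efficiently.
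To be precise, the target is
\begin{equation}\label{equ:target}
\pi_V(d\theta)\propto e^{-V(\theta)}\,\nu(d\theta_1)\cdots\nu(d\theta_d),
\end{equation}
where the prior $\nu$ is known and $V$ is smooth but possibly nonconvex.
A common sampler is stochastic gradient Langevin dynamics (SGLD) on an unbounded proxy $\varphi$,
\begin{equation}\label{equ:corv}
\varphi_{t+1}=\varphi_t-\epsilon\widehat\nabla W(\varphi_t)+\sqrt{2\epsilon}\,\eta_t,\qquad\theta_{t+1}=f(\varphi_{t+1}).
\end{equation}
Here $f$ acts coordinatewise, $e^{-W}$ is the density that $f$ carries to $\pi_V$, $\widehat\nabla$ is a stochastic gradient, and $\eta_t$ is standard Gaussian.

\citet{yokoi} call this the change of random variable (CoRV).
They compared it with mirroring at the boundary and with a transformation by the It\^o formula, and recommended CoRV with a Lipschitz $f$.
Their error bound concerns a fixed time horizon, which leaves two questions open.
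\begin{itemize}
\item For which priors and likelihoods does Eq.\,\eqref{equ:corv} reach its target in time polynomial in $d$?
\item When it does not, can another transformation, or an entirely different algorithm, succeed?
\end{itemize}
We answer both for classes of likelihoods defined by Hessian bounds.
There is an exact threshold, it is determined by a problem in one variable, and for beta priors the plain sigmoid attains it.

Polynomial bounds for constrained sampling are known for log-concave targets \citep{brosse,bubeck}.
\citet{liu} allow a nonconvex $V$, but assume a log-concave prior and a functional inequality for the target itself.
The nonconvex bounds of \citet{lamperski} are exponential in the squared diameter, which on a cube is of order $d$.
\citet{helffer} and \citet{ledoux} gave sufficient conditions for a dimension-free spectral gap of smooth spin systems in terms of their one-site conditionals.
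In the other direction, exponential query lower bounds hold for broad non-log-concave classes \citep{he}.
These results do not locate the point where the complexity changes.

The closest precedent concerns quadratic $V$.
For binary variables, sampling is easy when the spectrum of $\nabla^2V$ has width below one \citep{bb,ekz}, and it becomes hard above that width \citep{kunisky,galanis}.
\citet{bruna} give a sufficient condition for other priors.
The positive results rely on Gaussian identities that are specific to quadratic $V$.
To our knowledge, no exact threshold was known for general smooth $V$, even on the cube.

\paragraph{Contribution.}
\begin{itemize}
\item For every compactly supported prior and every pair of Hessian bounds, we decide whether sampling has polynomial or exponential query complexity (Theorem\,\ref{thm:main}). The same threshold governs NP-hardness (Theorem\,\ref{thm:np}).
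\item For beta priors, we prove that CoRV SGLD is polynomial on every such class on which any algorithm is subexponential (Theorem\,\ref{thm:sgld}).
\item We compute the threshold for uniform and binary priors, and its asymptotics for sparse beta priors (Section\,\ref{sec:examples}).
\end{itemize}

\section{Review: queries and variance inequalities}\label{sec:review}
Each variable $\theta_i$ may be a vector of fixed dimension $k$, so priors on a simplex or a sphere are included.

\begin{assumption}[prior]\label{asm:prior}
The prior $\nu$ is a Borel probability measure on $\R^k$, supported in $\{|z|\le r\}$, and is not a point mass.
\end{assumption}
This assumption is in force throughout. For real $a\le b$, put
\[
\cV_d(a,b)=\{V\in C^2(\R^{kd}):\ aI\preceq\nabla^2V\preceq bI\},\qquad\beta=\max(|a|,|b|).
\]
For a potential $v$ of one variable we write $\nu_v\propto e^{-v}\nu$.
A \emph{query} at any $\theta\in\R^{kd}$ returns $V(\theta)$ and $\nabla V(\theta)$.
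Algorithms may be randomized and adaptive, and error is measured in total variation.
Constants may depend on $\nu,a,b$, but not on $d$ or $V$.

Let $\E_i$ and $\Var_i$ denote conditional mean and variance given all variables except $\theta_i$.
\begin{definition}[variance inequalities]
A law has Poincar\'e constant at most $P$ if $\Var F\le P\,\E|\nabla F|^2$ for all $C^1$ functions $F$.
It has tensorization constant at most $A$ if $\Var F\le A\sum_i\E\Var_iF$ for all square-integrable $F$.
\end{definition}
The Poincar\'e constant controls Langevin dynamics and depends on the parametrization.
The tensorization constant is unchanged by invertible coordinatewise transformations, which makes it the natural quantity for CoRV.

The inequality of \citet{bl} states that a density proportional to $e^{-u}$ on a convex set, with $\nabla^2u\succ0$, satisfies
$\Var s\le\E[\nabla s^\top(\nabla^2u)^{-1}\nabla s]$.

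\section{Effective curvature}\label{sec:curvature}
We measure a prior by how much it adds to the Hessian in the Brascamp--Lieb inequality, when it is tested only against likelihoods of curvature at most $b$.

\begin{definition}[effective curvature]\label{def:lambda}
A number $\lambda\ge-b$ is \emph{admissible} if
\begin{equation}\label{equ:onesite}
\Var_{\nu_v}(s)\le\E_{\nu_v}\big[\nabla s^\top(\nabla^2v+\lambda I)^{-1}\nabla s\big]
\end{equation}
for all $a'\in(-\lambda,b]$, all $v\in\cV_1(a',b)$ and all $s\in C^1(\R^k)$.
The effective curvature $\lambda_\nu(b)$ is the largest admissible number.
\end{definition}
The admissible numbers form a compact interval $[-b,\lambda_\nu(b)]$.
Indeed, $-b$ is admissible vacuously, and decreasing $\lambda$ weakens the requirement.
Eq.\,\eqref{equ:onesite} passes to increasing limits of $\lambda$.
Finally, $v=b|z|^2/2$ and a linear $s$ bound $\lambda$ from above.

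If $\nu$ is $m$-strongly log-concave, then $\lambda_\nu(b)\ge m$.
The effective curvature also accounts for boundaries, and it is defined for priors that have no density.

\begin{theorem}[exact threshold]\label{thm:main}
Fix $a<b$ and consider sampling $\pi_V$ with error at most $1/4$ for every $V\in\cV_d(a,b)$.
The optimal worst-case expected number of queries is
\[
\begin{cases}
O(d^2)&\text{if }a+\lambda_\nu(b)>0,\\
O(d^3)&\text{if }a+\lambda_\nu(b)=0,\\
\text{at least }e^{\Omega(d)}&\text{if }a+\lambda_\nu(b)<0.
\end{cases}
\]
\end{theorem}
This combines Theorems\,\ref{thm:query} and \ref{thm:gibbs} below.
All proofs are collected in Appendix\,\ref{app:proof}.

\section{Hardness}\label{sec:hard}
A violation of Eq.\,\eqref{equ:onesite} by any margin can be amplified into an obstruction for every algorithm.

\begin{theorem}[exponential lower bound]\label{thm:query}
Let $a<b$ and $a+\lambda_\nu(b)<0$.
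There is $c>0$ such that, for all large $d$, any algorithm using at most $e^{cd}$ expected queries on each member of $\cV_d(a,b)$ has error at least $1-e^{-cd}$ on one of them.
\end{theorem}
The bound covers mirroring, the It\^o transformation and every choice of $f$.
It remains true if a query reveals $V$ on an infinitesimal neighborhood of the queried point.

The hard likelihood has a Curie--Weiss interaction in the statistic $d^{-1}\sum_i\zeta_is(\theta_i)$, where $s$ violates Eq.\,\eqref{equ:onesite} and the signs $\zeta_i$ are hidden.
The difficulty is that this interaction satisfies the Hessian bounds only at typical points.
We switch it off elsewhere using a second statistic, and show that doing so costs arbitrarily little curvature.

Hardness does not depend on hiding $V$.
Using copies of the same likelihood as two-phase gadgets, in the manner of \citet{sly}, gives the following.

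\begin{theorem}[NP-hardness]\label{thm:np}
Let $a<b$ and $a+\lambda_\nu(b)<0$.
Consider inputs $V\in\cV_d(a,b)$ given as formulas composed of rational piecewise polynomials.
Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm returns, on every such input, a point that can be coupled to lie within distance $1$ of a sample from $\pi_V$ with probability at least $3/4$.
\end{theorem}

\section{Change of random variable}\label{sec:corv}
We now turn to $a+\lambda_\nu(b)\ge0$.
We first prove an inequality that is independent of the parametrization, and then deduce algorithms from it.

\subsection{Tensorization}
\begin{theorem}[tensorization up to the threshold]\label{thm:at}
Let $a<b$, $\lambda=\lambda_\nu(b)$ and $V\in\cV_d(a,b)$.
The tensorization constant of $\pi_V$ is at most
\begin{equation}\label{equ:A}
A=\begin{cases}(b+\lambda)/(a+\lambda)&\text{if }a+\lambda>0,\\ d\,e^{(b-a)r^2/2}&\text{if }a+\lambda=0.\end{cases}
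\end{equation}
In the first case, the Poincar\'e constant of $\pi_V$ is at most $1/(a+\lambda)$.
\end{theorem}
The proof follows the induction on dimension of \citet{bl} and builds a triangular vector field along it.
This field is a linearized Knothe--Rosenblatt map.
\citet{alz} used such maps to analyze Gibbs sampling of strongly log-concave targets.
Here neither convexity of $V$ nor regularity of $\nu$ is needed.

\subsection{Arbitrary priors}
\begin{theorem}[polynomial upper bound]\label{thm:gibbs}
Let $a<b$, $a+\lambda_\nu(b)\ge0$ and $0<\Delta<1$.
For every $V\in\cV_d(a,b)$, a Gibbs sampler attains error $\Delta$ with $O\big(Ad(d+\log(1/\Delta))\big)$ expected queries.
It accesses the prior only by sampling its linear tilts $\propto e^{-t\cdot z}\nu(dz)$.
\end{theorem}

\subsection{Convergence of SGLD}
Let $\nu$ have density proportional to $(1+z)^{\alpha_1-1}(1-z)^{\alpha_2-1}$ on $(-1,1)$, with any $\alpha_1,\alpha_2>0$.
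Take $f=2p-1$, where $p(\varphi)=1/(1+e^{-\varphi})$ is the sigmoid. The proxy potential is
\begin{equation}\label{equ:W}
W(\varphi)=V(f(\varphi))-\sum_i\big[\alpha_1\log p(\varphi_i)+\alpha_2\log(1-p(\varphi_i))\big].
\end{equation}

\begin{assumption}[gradient error]\label{asm:noise}
The stochastic gradient $\widehat\nabla W$ is formed by replacing $\nabla V$ with $\nabla V+\delta_t$.
Given the past, $\delta_t$ has mean zero, and $\eta_t$ is independent of $\delta_t$ and of the past.
For some $G\ge1$, we have $|\delta_t|\le G$, and $|\nabla V|\le G$ on the cube.
\end{assumption}
In particular, the minibatch does not have to grow with the desired accuracy.

\begin{theorem}[CoRV attains the threshold]\label{thm:sgld}
Let $\nu$ be the beta prior above, $a<b$, $a+\lambda_\nu(b)\ge0$ and $V\in\cV_d(a,b)$.
Suppose Assumption\,\ref{asm:noise} holds and $0<\Delta<1$.
For a sufficiently large constant $C$, set
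\[
T=CA\big(G\sqrt d+\log(1/\Delta)\big),\qquad n=\big\lceil CT^2G^2(d+G^2)/\Delta^2\big\rceil,\qquad\epsilon=T/n.
\]
If $\theta_0\sim\nu^{\otimes d}$, then the law of $\theta_n$ in Eq.\,\eqref{equ:corv} is within $\Delta$ of $\pi_V$.
\end{theorem}
The hard likelihoods of Section\,\ref{sec:hard} have $|\nabla V|=O(\sqrt d)$ on the cube.
Hence no other transformation or algorithm enlarges the set of classes $\cV_d(a,b)$ that can be sampled in time polynomial in $d$ and $G$.

\section{Examples}\label{sec:examples}
Table\,\ref{tab:threshold} lists the thresholds for priors on $[-1,1]$ when only a bound on $\|\nabla^2V\|$ is known.

\begin{table}[h]
\centering
\caption{Thresholds for the class $\|\nabla^2V\|\le\beta$.}\label{tab:threshold}
\begin{tabular}{ll}
\toprule
Prior&Largest tractable $\beta$\\
\midrule
uniform&$1.708\ldots$\\
beta$(\alpha,\alpha)$, $\alpha\to0$&$(3/2+o(1))\,\alpha$\\
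binary&$0$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Box constraints}
\begin{theorem}[uniform prior]\label{thm:cube}
If $\nu$ is uniform on $[-1,1]$, then $\lambda_\nu(b)$ is the lowest eigenvalue $\ell(b)$ of
\[
-w''+bzw'=\ell w,\qquad w(\pm1)=0.
\]
In particular, $\cV_d(-\beta,\beta)$ has polynomial query complexity if and only if $\beta\le x_*^2=1.708\ldots$, where $x_*$ is the positive root of $x\int_0^xe^{t^2/2}dt=e^{x^2/2}$.
\end{theorem}
Thus the walls of the cube compensate for a fixed amount of nonconvexity, although its diameter grows with $d$.
For concave $V$, that is $b=0$, the condition becomes $a\ge-\pi^2/4$.

\subsection{Binary weights}
\citet{yokoi} relax the weights of a binary neural network to $(-1,1)$ and give them a beta prior.
The next theorem quantifies what this relaxation gains in the worst case.

\begin{theorem}[binary and nearly binary priors]\label{thm:beta}\leavevmode
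\begin{enumerate}
\item[(i)] We have $\lambda_\nu(b)>-b$ if and only if the linear tilts of $\nu$ have uniformly bounded Poincar\'e constants.
In particular, if the support of $\nu$ is disconnected, every class with $a<b$ is exponentially hard.
\item[(ii)] Let $\nu$ be the beta prior with $\alpha_1=\alpha_2=\alpha$, and fix $c>0$.
For all small $\alpha$, the class $\cV_d(-c\alpha,c\alpha)$ is polynomial if $c<3/2$ and exponentially hard if $c>3/2$.
\end{enumerate}
\end{theorem}

\section{Conclusion}\label{sec:conclusion}
For bounded variables with a product prior, the sign of $a+\lambda_\nu(b)$ separates polynomial from exponential sampling complexity.
For beta priors, SGLD with a sigmoid change of variable covers the entire polynomial region.
These are worst-case statements, so individual likelihoods beyond the threshold may still be easy.
We have not optimized the polynomial exponents, and priors with unbounded support, such as gamma priors, are not covered.

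\begin{thebibliography}{99}
\bibitem[Ascolani et~al.(2024)]{alz} F.~Ascolani, H.~Lavenant, and G.~Zanella. Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858, 2024.
\bibitem[Bakry et~al.(2014)]{bgl} D.~Bakry, I.~Gentil, and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem[Bauerschmidt and Bodineau(2019)]{bb} R.~Bauerschmidt and T.~Bodineau. A very simple proof of the LSI for high temperature spin systems. \emph{J. Funct. Anal.}, 276, 2019.
\bibitem[Brascamp and Lieb(1976)]{bl} H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.}, 22, 1976.
\bibitem[Brosse et~al.(2017)]{brosse} N.~Brosse, A.~Durmus, \'E.~Moulines, and M.~Pereyra. Sampling from a log-concave distribution with compact support with proximal Langevin Monte Carlo. In \emph{COLT}, 2017.
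\bibitem[Bruna and Han(2024)]{bruna} J.~Bruna and J.~Han. Posterior sampling with denoising oracles via tilted transport. arXiv:2407.00745, 2024.
\bibitem[Bubeck et~al.(2018)]{bubeck} S.~Bubeck, R.~Eldan, and J.~Lehec. Sampling from a log-concave distribution with projected Langevin Monte Carlo. \emph{Discrete Comput. Geom.}, 59, 2018.
\bibitem[Dalalyan(2017)]{dalalyan} A.~S. Dalalyan. Theoretical guarantees for approximate sampling from smooth and log-concave densities. \emph{J. R. Stat. Soc. B}, 79, 2017.
\bibitem[Das et~al.(2023)]{das} A.~Das, D.~Nagaraj, and A.~Raj. Utilising the CLT structure in stochastic gradient based sampling: improved analysis and faster algorithms. In \emph{COLT}, 2023.
\bibitem[Eldan et~al.(2022)]{ekz} R.~Eldan, F.~Koehler, and O.~Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. \emph{Probab. Theory Related Fields}, 182, 2022.
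\bibitem[Galanis et~al.(2024)]{galanis} A.~Galanis, A.~Kalavasis, and A.~V. Kandiros. On sampling from Ising models with spectral constraints. In \emph{APPROX/RANDOM}, 2024.
\bibitem[He and Zhang(2025)]{he} Y.~He and C.~Zhang. On the query complexity of sampling from non-log-concave distributions. arXiv:2502.06200, 2025.
\bibitem[Helffer(1998)]{helffer} B.~Helffer. Remarks on decay of correlations and Witten Laplacians, Brascamp--Lieb inequalities and semiclassical limit. \emph{J. Funct. Anal.}, 155, 1998.
\bibitem[Kunisky(2024)]{kunisky} D.~Kunisky. Optimality of Glauber dynamics for general-purpose Ising model sampling and free energy approximation. In \emph{SODA}, 2024.
\bibitem[Lamperski(2021)]{lamperski} A.~Lamperski. Projected stochastic gradient Langevin algorithms for constrained sampling and non-convex learning. In \emph{COLT}, 2021.
\bibitem[Ledoux(2001)]{ledoux} M.~Ledoux. Logarithmic Sobolev inequalities for unbounded spin systems revisited. In \emph{S\'eminaire de Probabilit\'es XXXV}, 2001.
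\bibitem[Liu and Chewi(2026)]{liu} L.~Liu and S.~Chewi. A proximal gradient algorithm for composite log-concave sampling. arXiv:2605.12461, 2026.
\bibitem[Sly(2010)]{sly} A.~Sly. Computational transition at the uniqueness threshold. In \emph{FOCS}, 2010.
\bibitem[Yokoi et~al.(2019)]{yokoi} S.~Yokoi, T.~Otsuka, and I.~Sato. On transformations in stochastic gradient MCMC. arXiv:1903.02750, 2019.
\end{thebibliography}

\appendix

\section{Standard facts}\label{app:facts}
\paragraph{Bounded perturbation.}
Multiplying a law by $e^{u}$ and renormalizing increases its Poincar\'e and tensorization constants by a factor of at most $e^{\sup u-\inf u}$.
This holds because $\Var F$ and $\E\Var_iF$ are infima of $\E(F-g)^2$, over constants $g$ and over functions $g$ not depending on $\theta_i$, respectively.

\paragraph{Langevin diffusion.}
Let $\nabla W$ be bounded and Lipschitz, and let the law proportional to $e^{-W}$ have Poincar\'e constant $P$.
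Along $d\varphi=-\nabla W\,dt+\sqrt2\,dB$, the $\chi^2$ divergence from this law contracts by $e^{-2t/P}$ \citep{bgl}.
Let $\widetilde\varphi$ be the continuously interpolated Euler scheme with the same initial law.
By Girsanov's theorem, its Kullback--Leibler (KL) divergence from the diffusion on $[0,T]$ is
\begin{equation}\label{equ:girsanov}
\frac14\int_0^T\E\big|\nabla W(\widetilde\varphi(t))-\nabla W(\widetilde\varphi(\epsilon\lfloor t/\epsilon\rfloor))\big|^2dt;
\end{equation}
see \citet{dalalyan}.

\section{Proof}\label{app:proof}

\subsection{Lemma\,\ref{lem:witness}}
We first put a violation of Eq.\,\eqref{equ:onesite} into a convenient form.
Call a function \emph{simple} if it is a constant plus a compactly supported $C^2$ piecewise polynomial with rational coefficients and knots.

\begin{lemma}[one-variable witness]\label{lem:witness}
Let $a<b$ and $a+\lambda_\nu(b)<0$.
There are $\kappa>0$, a potential $v\in\cV_1(a+2\kappa,b-\kappa)$ equal to a rational quadratic plus a simple function, and simple functions $s,q$, such that
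\[
q\ge\nabla s^\top D^{-1}\nabla s\ \text{ on }\R^k,\qquad\E_{\nu_v}s=0,\qquad\E_{\nu_v}q<1<\E_{\nu_v}s^2,
\]
where $D=\nabla^2v-(a+\kappa)I$. The constant terms of $v$ and $q$ can be taken rational.
\end{lemma}
\begin{proof}
The number $-a>-b$ is not admissible.
So there are $a'\in(a,b)$, $v\in\cV_1(a',b)$ and $s\in C^1$ with
\begin{equation}\label{equ:violation}
\Var_{\nu_v}s>\E_{\nu_v}\big[\nabla s^\top(\nabla^2v-aI)^{-1}\nabla s\big].
\end{equation}
This strict inequality survives small changes of $a$, of $v$ in $C^2$, and of $s$ in $C^1$, with the norms taken on $\{|z|\le r\}$.

Fix a rational $c\in(a',b)$ and let $v_0=c|z|^2/2$.
Replacing $v$ by $(1-t)v+tv_0$ with small $t>0$ puts the spectrum of its Hessian in a compact subinterval of $(a,b)$.
Next replace $v$ by
\[
v_0+\vartheta\big(t'\log(1+|z|^2)\big)(v-v_0),
\]
where $\vartheta:\R\to[0,1]$ is smooth, equals $1$ on $(-\infty,1]$ and vanishes on $[2,\infty)$.
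The $j$th derivatives of the cutoff are $O(t'(1+|z|)^{-j})$ for $j=1,2$.
Hence the new Hessian is a convex combination of $\nabla^2v$ and $cI$, up to $O(t')$.
For small $t'$, the potential is unchanged near the support of $\nu$, and $v-v_0$ now has compact support.

Approximate $v-v_0$ in $C^2(\R^k)$, and $s$ in $C^1$ on the ball, by rational tensor-product splines.
Choose $\kappa$ so small that $v\in\cV_1(a+2\kappa,b-\kappa)$ and Eq.\,\eqref{equ:violation} holds with $a+\kappa$ in place of $a$.
Multiply $s$ by a rational number so that $1$ lies strictly between the two sides, and subtract its mean.
Finally, $\nabla s^\top D^{-1}\nabla s$ is continuous with compact support.
Take for $q$ a close uniform spline approximation of it, plus a small rational constant exceeding the approximation error.
\end{proof}

\subsection{Lemma\,\ref{lem:phase}}
Take the functions from Lemma\,\ref{lem:witness} and put $\sigma^2=\E_{\nu_v}s^2>1$.
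Fix two rational $C^2$ piecewise polynomials on $\R$:
\begin{itemize}
\item a cutoff $\chi$ with values in $[0,1]$, equal to $1$ near $\E_{\nu_v}q$ and to $0$ on $[1,\infty)$;
\item an even function $H$ that vanishes on $[-\omega,\omega]$ for some rational $\omega>0$, with $0\le H''\le1$, with $H'$ bounded, and with $H(1)>1/(2\sigma^2)$.
\end{itemize}
Such an $H$ exists because $H(1)$ can be made arbitrarily close to $1/2$.
For $\tau>0$ and $\zeta\in\{\pm1\}^d$, set $H_\tau(x)=\tau^2H(x/\tau)$ and
\begin{gather*}
m_\zeta(\theta)=\frac1d\sum_i\zeta_is(\theta_i),\qquad\bar q(\theta)=\frac1d\sum_iq(\theta_i),\qquad V_0(\theta)=\sum_iv(\theta_i),\\
V_\zeta=V_0-d\,\chi(\bar q)\,H_\tau(m_\zeta).
\end{gather*}

\begin{lemma}[hidden phase]\label{lem:phase}
There are a rational $\tau>0$ and $c_1>0$ such that, for all large $d$ and all $\zeta$,
\[
V_\zeta\in\cV_d(a+\kappa/2,\,b-\kappa/2)\qquad\text{and}\qquad\pi_{V_\zeta}\big(|m_\zeta|\le\omega\tau\big)\le e^{-c_1d}.
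\]
\end{lemma}
\begin{proof}
Uniformly on $\R^{kd}$, the functions $m_\zeta$ and $\bar q$ are $O(1)$, their gradients are $O(d^{-1/2})$, and their Hessians have operator norm $O(1/d)$.
Also $H_\tau(m_\zeta)$ and $H_\tau'(m_\zeta)$ are $O(\tau)$.
The product rule therefore gives
\[
\nabla^2V_\zeta=\diag\big(\nabla^2v(\theta_i)\big)-d\,\chi(\bar q)H_\tau''(m_\zeta)\,\nabla m_\zeta\nabla m_\zeta^\top+O(\tau)
\]
in operator norm. For $x\in\R^{kd}$, the Cauchy--Schwarz inequality gives
\[
d\,(x\cdot\nabla m_\zeta)^2\le\bar q\,\sum_ix_i^\top D(\theta_i)x_i.
\]
Since $0\le\bar q\,\chi(\bar q)\le1$ and $0\le H_\tau''\le1$, the subtracted matrix lies between $0$ and $\diag(D(\theta_i))$.
Thus the spectrum of $\nabla^2V_\zeta$ lies within $O(\tau)$ of $[a+\kappa,b-\kappa]$.
This proves the first claim for small $\tau$.

For the second claim, let $Z=\E_{\nu_v^{\otimes d}}\exp\big(d\chi(\bar q)H_\tau(m_\zeta)\big)$.
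For small $\tau$, define the product law
\[
Q=\bigotimes_i\big(1+\tau\zeta_is/\sigma^2\big)\nu_v.
\]
Its KL divergence from $\nu_v^{\otimes d}$ is $d\,[\tau^2/(2\sigma^2)+O(\tau^3)]$.
Under $Q$, the mean of $m_\zeta$ is $\tau$, the mean of $\bar q$ is $\E_{\nu_v}q+O(\tau)$, and both variances are $O(1/d)$.
For fixed small $\tau$, it follows that $\E_Q[\chi(\bar q)H_\tau(m_\zeta)]\to\tau^2H(1)$ as $d\to\infty$, uniformly in $\zeta$.
Jensen's inequality now gives
\[
\frac1d\log Z\ge\tau^2\Big(H(1)-\frac1{2\sigma^2}\Big)-O(\tau^3)-o_d(1).
\]
Fixing $\tau$ small enough, we obtain $Z\ge e^{c_1d}$ for large $d$.
On $\{|m_\zeta|\le\omega\tau\}$, the density of $\pi_{V_\zeta}$ relative to $\nu_v^{\otimes d}$ equals $1/Z$.
\end{proof}

\subsection{Proof of Theorem\,\ref{thm:query}}
\begin{proof}
Choose $\zeta$ uniformly at random.
The function $V_\zeta$ equals $V_0$ on the open set $O_\zeta=\{|m_\zeta|<\omega\tau\}$.
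Since $s$ is bounded, Hoeffding's inequality gives $c_2>0$ with $\Pr_\zeta(\theta\notin O_\zeta)\le2e^{-c_2d}$ for every $\theta\in\R^{kd}$.

Run the algorithm on $V_0\in\cV_d(a,b)$, where it uses at most $n$ queries in expectation.
Its queries and output are independent of $\zeta$.
By a union bound conditional on the run, they all lie in $O_\zeta$ with probability at least $1-2(n+1)e^{-c_2d}$.
On this event, the run on $V_\zeta$ with the same random seed is identical.
So for some $\zeta$, the output on $V_\zeta$ lies in $O_\zeta$ with at least that probability.
By Lemma\,\ref{lem:phase}, the error is at least $1-2(n+1)e^{-c_2d}-e^{-c_1d}$.
Take $c=\min(c_1,c_2)/3$.
\end{proof}

\subsection{Proof of Theorem\,\ref{thm:np}}
\begin{proof}
We reduce from MAX-CUT on a graph with edge set $E$ and a large number $n$ of vertices.
Apply Lemma\,\ref{lem:phase} with $N=2n^4$ variables, taking $\zeta=+1$ on the first half and $-1$ on the second.
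The constant term of $s$ cancels in $m_\zeta$, so $V_\zeta$ has rational coefficients.
Exchanging the two halves preserves $\pi_{V_\zeta}$ and negates $m_\zeta$.

Fix an odd rational $C^2$ piecewise polynomial $\psi:\R\to[-1,1]$ that equals $1$ on $[\omega\tau,\infty)$.
Give each vertex $j$ a block $\theta^{(j)}$ of $N$ variables, write $m_j=m_\zeta(\theta^{(j)})$, and define
\[
V=\sum_{j=1}^nV_\zeta(\theta^{(j)})+n\sum_{\{j,l\}\in E}\psi(m_j)\psi(m_l).
\]
The Hessian of the second term is $O(n^3/N)=o(1)$, so $V\in\cV_{nN}(a,b)$.
That term is also bounded in absolute value by $n^3$.
Hence the probability under $\pi_V$ that some $|m_j|\le\omega\tau$ is at most $ne^{2n^3-c_1N}=o(1)$.

Conditionally on the complement, symmetry shows that the signs of $m_1,\dots,m_n$ have probability proportional to $\exp(2n\cdot\text{cut size})$.
They therefore form a maximum cut except with probability at most $2^ne^{-2n}$.
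Each $m_j$ is $O(N^{-1/2})$-Lipschitz, so moving the sample by distance $1$ does not change these signs.
The assumed algorithm thus finds a maximum cut with probability at least $3/4-o(1)$, which implies $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

\subsection{Lemma\,\ref{lem:marginal}}
In this subsection and the next, let $a\le b$, $\lambda=\lambda_\nu(b)$, $\rho=a+\lambda>0$ and $V\in\cV_d(a,b)$.
Put $M=\nabla^2V+\lambda I\succeq\rho I$, with $k\times k$ blocks $M_{ij}$.
Expectations are under $\pi_V$.
Write $\theta=(y,z)$ with $z=\theta_d$, and let $\bar V(y)=-\log\int e^{-V(y,z)}\nu(dz)$.
Then $y$ has law $\pi_{\bar V}$, and the conditional law $\nu_{V(y,\cdot)}$ of $z$ is defined for every $y$.
Compact support permits differentiation under the integral. For $g\in C^1$ this gives
\begin{align}
\nabla_y\E[g\mid y]&=\E[\nabla_yg\mid y]-\Cov(g,\nabla_yV\mid y),\label{equ:diff1}\\
\bar M:=\nabla^2\bar V+\lambda I&=\E[M_{yy}\mid y]-\Cov(\nabla_yV\mid y).\label{equ:diff2}
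\end{align}

\begin{lemma}[closure under marginalization]\label{lem:marginal}
If $d\ge2$, then $\bar V\in\cV_{d-1}(a,b)$.
\end{lemma}
\begin{proof}
The upper bound follows from Eq.\,\eqref{equ:diff2}.
For the lower bound, fix a vector $x$ and apply Eq.\,\eqref{equ:onesite} with $v=V(y,\cdot)$ and $s=x\cdot\nabla_yV(y,\cdot)$. This gives
\[
x^\top\bar Mx\ge\E\big[x^\top(M_{yy}-M_{yz}M_{zz}^{-1}M_{zy})x\mid y\big]\ge\rho|x|^2,
\]
because a Schur complement of $M\succeq\rho I$ is also $\succeq\rho I$.
\end{proof}

\subsection{Lemma\,\ref{lem:decomp}}
\begin{lemma}[triangular decomposition]\label{lem:decomp}
For every mean-zero $F\in L^2(\pi_V)$, there are $h_i\in L^2(\pi_V)$ and $w_i\in L^2(\pi_V;\R^k)$ such that $F=\sum_{i=1}^dh_i$ and
\begin{enumerate}
\item[(a)] $\E[h_ig]=\E[w_i\cdot\nabla_ig]$ for all $g\in C^1(\R^{kd})$;
\item[(b)] $\E h_i^2\ge\E[w_i^\top M_{ii}w_i]$;
\item[(c)] $\E[h_ih_j]=\E[w_i^\top M_{ij}w_j]$ for $i\ne j$.
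\end{enumerate}
\end{lemma}
\begin{proof}
First, every $h_d\in L^2$ with $\E_dh_d=0$ admits a $w_d$ satisfying (a) and (b).
Indeed, applying Eq.\,\eqref{equ:onesite} conditionally gives
\[
|\E[h_dg]|\le\|h_d\|_2\,(\E\Var_dg)^{1/2}\le\|h_d\|_2\,\|M_{dd}^{-1/2}\nabla_dg\|_2.
\]
So $M_{dd}^{-1/2}\nabla_dg\mapsto\E[h_dg]$ is a well-defined bounded functional on a subspace of $L^2(\pi_V;\R^k)$.
By the Riesz theorem it is represented by some $u$ with $\|u\|_2\le\|h_d\|_2$.
Take $w_d=M_{dd}^{-1/2}u$.
This also proves the case $d=1$.

Let $d\ge2$.
By Lemma\,\ref{lem:marginal} and induction, $\bar F=\E[F\mid y]$ has a decomposition $(\bar h_i,w_i)_{i<d}$ under $\pi_{\bar V}$, with $\bar M$ in place of $M$.
Keep these fields $w_i(y)$, and define
\[
\xi_i=w_i\cdot\big(\nabla_iV-\E[\nabla_iV\mid y]\big),\qquad h_i=\bar h_i+\xi_i\quad(i<d),\qquad h_d=F-\bar F-\sum_{i<d}\xi_i.
\]
These functions are in $L^2$ because $\nabla V$ is bounded on the support.
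The $h_i$ sum to $F$, and $\E_dh_d=0$. Choose $w_d$ as above.

For $i<d$, the inductive property (a) and Eq.\,\eqref{equ:diff1} give
\[
\E[h_ig]=\E\big[w_i\cdot\nabla_i\E[g\mid y]\big]+\E\big[w_i\cdot\Cov(g,\nabla_iV\mid y)\big]=\E[w_i\cdot\nabla_ig].
\]
For $i,j<d$, including $i=j$, we have $\E[h_ih_j]=\E[\bar h_i\bar h_j]+\E[\xi_i\xi_j]$.
Eq.\,\eqref{equ:diff2} then gives
\[
\E[h_ih_j]-\E[w_i^\top M_{ij}w_j]=\E[\bar h_i\bar h_j]-\E[w_i^\top\bar M_{ij}w_j],
\]
so (b) and (c) are inherited for these indices.

It remains to check (c) for the pair $(d,j)$ with $j<d$.
Since $h_d$ is orthogonal to functions of $y$, we have $\E[h_dh_j]=\E[h_d\,w_j\cdot\nabla_jV]$.
For any $C^1$ field $\widetilde w(y)$, property (a) with $g=\widetilde w\cdot\nabla_jV$ gives
\[
\E[h_d\,\widetilde w\cdot\nabla_jV]=\E[w_d^\top M_{dj}\widetilde w].
\]
Both sides are continuous in $\widetilde w\in L^2(\pi_{\bar V};\R^k)$, where $C^1$ fields are dense.
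Letting $\widetilde w\to w_j$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem\,\ref{thm:at}}
\begin{proof}
Suppose first that $\rho=a+\lambda>0$; this part allows $a=b$.
Let $\E F=0$ and take the decomposition of Lemma\,\ref{lem:decomp}, with $w=(w_1,\dots,w_d)$.
By (b), $S=\sum_i\E[h_i^2-w_i^\top M_{ii}w_i]$ is nonnegative. By (c),
\[
\E F^2=S+\E[w^\top Mw]\ge S+\rho\,\E|w|^2.
\]
Consequently,
\[
\sum_i\E h_i^2\le S+(b+\lambda)\E|w|^2\le\frac{b+\lambda}{\rho}\,\E F^2.
\]
Testing (a) with functions that do not depend on $\theta_i$ shows that $\E_ih_i=0$. Hence
\[
\E F^2=\sum_i\E[(F-\E_iF)h_i]\le\Big(\sum_i\E\Var_iF\Big)^{1/2}\Big(\frac{b+\lambda}\rho\,\E F^2\Big)^{1/2},
\]
which is the tensorization bound.
If $F\in C^1$, then (a) also gives $\E F^2=\E[w\cdot\nabla F]\le(\E F^2/\rho)^{1/2}\|\nabla F\|_2$, which is the Poincar\'e bound.

Now suppose $a+\lambda=0$. Define
\[
\widetilde V(\theta)=\Big(1-\frac1d\Big)V(\theta)+\frac1d\Big(V(0)+\nabla V(0)\cdot\theta+\frac b2|\theta|^2\Big).
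\]
Then $\widetilde V\in\cV_d(a+(b-a)/d,\,b)$, so $\pi_{\widetilde V}$ has tensorization constant at most $d$ by the first part.
On the support, $0\le\widetilde V-V\le(b-a)r^2/2$.
Bounded perturbation gives Eq.\,\eqref{equ:A}.
\end{proof}

\subsection{Proof of Theorem\,\ref{thm:gibbs}}
\begin{proof}
Start from the product law proportional to $e^{-\nabla V(0)\cdot\theta}\nu^{\otimes d}$.
By Taylor's formula, its density relative to $\pi_V$ is at most $e^{\beta r^2d}$.
The random-scan Gibbs operator $d^{-1}\sum_i\E_i$ is self-adjoint and positive semidefinite.
By Theorem\,\ref{thm:at}, its spectral gap is at least $1/(Ad)$.
After $n$ updates the error is therefore at most $\frac12\exp\big(\beta r^2d/2-n/(Ad)\big)$.

To update $\theta_i$, propose $z$ from the law proportional to $e^{-\nabla_iV(\theta)\cdot z}\nu(dz)$.
The remainder
\[
R(z)=V(\theta_{-i},z)-V(\theta)-\nabla_iV(\theta)\cdot(z-\theta_i)
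\]
satisfies $|R|\le2\beta r^2$.
Accept with probability $e^{-R(z)-2\beta r^2}$, and repeat until acceptance.
This samples the conditional law exactly, using at most $1+e^{4\beta r^2}$ expected queries.
\end{proof}

\subsection{Proof of Theorem\,\ref{thm:sgld}}
\begin{proof}
We bound the mixing error, the discretization error and the effect of gradient noise in turn.

\emph{Mixing.}
As a function of one coordinate on $[-1,1]$, $V$ is affine up to a remainder of size at most $\beta/2$.
By Eq.\,\eqref{equ:W}, each conditional proxy potential is therefore a bounded perturbation of
\[
u=tp-\alpha_1\log p-\alpha_2\log(1-p)
\]
for some $t\in\R$, up to an additive constant.
Its derivative
\[
u'(x)=p(1-p)\big(t-\alpha_1+\alpha_2-\alpha_1e^{-x}+\alpha_2e^x\big)
\]
has a unique zero $x_0$. Put $\gamma=\min(\alpha_1,\alpha_2)/2$.
Using $p(1-p)(e^x+e^{-x})=p^2+(1-p)^2\ge1/2$, we get, for $x\ge x_0$,
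\[
u'(x)=p(1-p)(1-e^{x_0-x})(\alpha_2e^x+\alpha_1e^{-x_0})\ge\gamma(1-e^{x_0-x}).
\]
Hence $\int_x^\infty e^{-u}\le Ke^{-u(x)}$ for $x\ge x_0$, with $K=e^\gamma/\gamma$.
The symmetric bound holds for $x\le x_0$.
For bounded $g\in C^1$ with $g(x_0)=0$, Fubini's theorem gives $\int g^2e^{-u}\le2K\int|gg'|e^{-u}$.
By Cauchy--Schwarz and truncation, the law proportional to $e^{-u}$ has Poincar\'e constant at most $4K^2$, uniformly in $t$.

The proxy law has the same tensorization constant as $\pi_V$.
Its Poincar\'e constant is therefore at most $C_0A$ for a constant $C_0$.
The initial density ratio is at most $e^{2G\sqrt d}$.
At time $T$, the diffusion thus has error at most $\frac12e^{G\sqrt d-T/(C_0A)}\le\Delta/2$.

\emph{Discretization.}
The functions $f'$ and $f''$ are bounded, so $|\nabla W|=O(G+\sqrt d)$ and $\|\nabla^2W\|=O(G)$.
Our parameters satisfy $\epsilon G^2\le1$.
The mean squared displacement within one Euler step is then $O(\epsilon d)$, and Eq.\,\eqref{equ:girsanov} is $O(T\epsilon G^2d)$.

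\emph{Gradient noise.}
As in \citet{das}, we compare the noise with the injected Gaussian.
Given the earlier iterates, an SGLD step is an Euler step shifted by $X=-\epsilon\diag(f'(\varphi_t))\delta_t$, where $\E X=0$ and $|X|\le\epsilon G$.
With $X'$ a conditionally independent copy of $X$, its $\chi^2$ divergence from the Euler step is
\[
\E\exp\big(X\cdot X'/(2\epsilon)\big)-1\le\epsilon^2G^4.
\]
Here we used $e^x\le1+x+x^2$ for $|x|\le1$.
By the chain rule, the KL divergence of the SGLD chain from the Euler chain is at most $T\epsilon G^4$.

Both KL bounds are $O(\Delta^2/C)$.
For large $C$, Pinsker's inequality and the triangle inequality give total error at most $\Delta$.
Applying $f$ does not increase this error.
\end{proof}

\subsection{Proof of Theorem\,\ref{thm:cube}}
\begin{proof}
Substituting $y=we^{-bz^2/4}$ shows that $\ell=\ell(b)$ is the lowest Dirichlet eigenvalue of $-y''+(b^2z^2/4-b/2)y$.
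Comparison with the whole line gives $\ell>(|b|-b)/2\ge-b$.

\emph{Step 1.}
We show that if $v''\le b$, the lowest Dirichlet eigenvalue $\mu$ of $-w''+v'w'$ on $(-1,1)$ is at least $\ell$.
Let $w>0$ be its eigenfunction.
Since $(e^{-v}w')'=-\mu e^{-v}w<0$, the derivative $w'$ changes sign once, from positive to negative, at some $z_0$.
Choose $c$ with $bz_0+c=v'(z_0)$.
The function $bz+c-v'$ is nondecreasing, so $(bz+c-v')w'\le0$. Hence
\[
-w''+(bz+c)w'\le\mu w.
\]
Multiply by $we^{-bz^2/2-cz}$, integrate, and put $y=we^{-bz^2/4-cz/2}$. This gives
\[
\int y'^2+\Big(\frac{(bz+c)^2}4-\frac b2\Big)y^2\,dz\le\mu\int y^2\,dz.
\]
Let $y^*$ be the symmetric decreasing rearrangement of $y$. It has the same $L^2$ norm and is supported in $[-1,1]$.
The P\'olya--Szeg\H{o} and Hardy--Littlewood inequalities give
\[
\int(y^*)'^2\le\int y'^2,\qquad\int b^2z^2(y^*)^2\le\int(bz+c)^2y^2.
\]
Thus $\ell\le\mu$.

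\emph{Step 2.}
Let $-\ell<v''\le b$, and let $s\in C^1$ have mean zero under $\nu_v$.
Put $w(z)=e^{v(z)}\int_z^1se^{-v}$, so that $w(\pm1)=0$ and $s=-w'+v'w$.
Integration by parts and Step 1 give
\[
\E_{\nu_v}[ws']=\E_{\nu_v}s^2=\E_{\nu_v}[w'^2+v''w^2]\ge\E_{\nu_v}[(v''+\ell)w^2].
\]
By Cauchy--Schwarz, $\E_{\nu_v}s^2\le\E_{\nu_v}[s'^2/(v''+\ell)]$. So $\ell$ is admissible.

Conversely, take $v=bz^2/2$, let $w$ be the eigenfunction for $\ell$, and set $s=-w'+bzw$.
Then $s$ has mean zero and $s'=(b+\ell)w$.
Hence $\Var_{\nu_v}s=\E_{\nu_v}s'^2/(b+\ell)$, and no larger number is admissible.

\emph{Step 3.}
The even function $w_0(x)=e^{x^2/2}-x\int_0^xe^{t^2/2}dt$ solves $-w_0''+xw_0'=w_0$.
It is strictly concave with $w_0(0)=1$, so its only positive zero is $x_*$.
By Sturm comparison, $\ell(\beta)\ge\beta$ if and only if $w_0(\sqrt\beta z)$ has no zero in $(-1,1)$, that is, $\beta\le x_*^2$.
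Theorem\,\ref{thm:main} now gives the threshold.
Its numerical value is the positive root of
\[
\sum_{j\ge0}\frac{\beta^{j+1}}{(2j+1)(2j+2)\,2^j\,j!}=1.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem\,\ref{thm:beta}}
\begin{proof}
(i) If $\lambda=\lambda_\nu(b)>-b$, then Eq.\,\eqref{equ:onesite} with $v=b|z|^2/2+t\cdot z$ gives Poincar\'e constant at most $1/(b+\lambda)$ for every $t$.
Removing the quadratic term is a bounded perturbation.

Conversely, suppose the linear tilts have a common Poincar\'e bound.
By bounded perturbation, all $\nu_v$ with $v\in\cV_1(b-1,b)$ have a common bound $P$.
Then $-b+\min(1,1/P)$ is admissible.

If the support is disconnected, some smooth $s$ has positive variance and zero gradient on the support.
So $\lambda_\nu(b)=-b$, and Theorem\,\ref{thm:query} applies whenever $a<b$.

(ii) Let $P_\alpha$ be the supremum of the Poincar\'e constants of the linear tilts of $\nu$.
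We first show that $\limsup_{\alpha\to0}\alpha P_\alpha\le1/3$.
By symmetry, consider the tilt by $e^{-tz}$ with $t\ge0$, and let $g$ and $\Phi$ be its density and distribution function.
Minkowski's inequality gives $(\Var s)^{1/2}\le\int\sqrt{\Phi(1-\Phi)}\,|s'|$.
By Cauchy--Schwarz, the Poincar\'e constant is at most
\[
J=\int_{-1}^1\frac{\Phi(1-\Phi)}{g}\,dz.
\]
Let $B=\int_{-1}^1(1-z^2)^{\alpha-1}dz=(1+o(1))/\alpha$.
For $\alpha\le1$, the density of $\nu$ is at least $1/B$. Hence
\[
\frac{1-\Phi(z)}{g(z)}\le B\int_z^1e^{-t(x-z)}\nu(dx)\le B,\qquad J\le\frac Bt.
\]
So $\alpha J\to0$ along any sequence with $\alpha\to0$ and $t\to\infty$.
If instead $t\to t_0<\infty$, then inside the interval
\[
\Phi\to\frac{e^{t_0}}{2\cosh t_0},\qquad\frac g\alpha\to\frac{e^{-t_0z}}{(1-z^2)\cosh t_0}.
\]
Dominated convergence gives
\[
\alpha J\to\frac1{4\cosh t_0}\int_{-1}^1(1-z^2)\cosh(t_0z)\,dz\le\frac13.
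\]
This proves the bound on $P_\alpha$.

If $c<3/2$, choose $c'>c$ with $c+c'<3$.
On $[-1,1]$, every $v\in\cV_1(-c'\alpha,c\alpha)$ is affine up to $O(\alpha)$.
For small $\alpha$, the Poincar\'e constant of $\nu_v$ is thus at most $(1+o(1))/(3\alpha)\le1/((c+c')\alpha)$.
Therefore $\lambda_\nu(c\alpha)\ge c'\alpha>c\alpha$.

If $c>3/2$, take $v=c\alpha z^2/2$ and $s=z-z^3/3$.
Then $\Var_{\nu_v}s\to4/9$ and $\E_{\nu_v}s'^2=(4/3+o(1))\alpha$.
With $\lambda=c\alpha$, the right side of Eq.\,\eqref{equ:onesite} tends to $2/(3c)<4/9$.
Therefore $\lambda_\nu(c\alpha)<c\alpha$ for small $\alpha$.
Theorem\,\ref{thm:main} gives both conclusions.
\end{proof}

\end{document}
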